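# A NOTE ON THE LARGEST LIMITING BIAS OF THE CHENG–LIN REGRESSION ESTIMATOR UNDER SEQUENTIAL DESIGNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $Y_i=g(x_i)+e_i$, with $g$ continuous on $[0,1]$ and nondegenerate i.i.d. centered errors having a moment of order $p>1$. Fang proved that the Cheng–Lin kernel estimator is strongly consistent for fixed designs whose largest gap $\delta_n$ is $O(1/n)$. We keep the kernel and bandwidth conditions of that theorem, but let each design point depend on the past, subject to $\limsup n\delta_n\le C$.

For errors of variance $\sigma^2$, any limit of the estimator lies within $\sigma\sqrt{C\log2-1}$ of $g$ in $L^2$. Two-point errors attain this bound for every $C>1/\log2$. For each fixed law of finite variance, the largest limiting bias in $L^1$ is asymptotic to $(2\log2-1)\sigma\sqrt{(C-1/\log2)/2}$ as $C\downarrow1/\log2$. Strong $L^1$ consistency holds for all these designs exactly when $C$ has its least possible value, $1/\log2$. Even then, pointwise consistency can fail everywhere in $(0,1)$.

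Key Words: Nonparametric regression, kernel estimation, sequential design, de Bruijn–Erdős constant.

---

Suppose that the observations

$$Y_i=g(x_i)+e_i,\qquad i=1,2,\dots\tag{1}$$

are made at distinct points $x_i\in(0,1)$, indexed in order of arrival. The first $n$ points cut $(0,1]$ into $n+1$ cells, open on the left. Let $\delta_n$ be the largest cell length, let $I_{ni}$ be the cell with right endpoint $x_i$, and put $\ell_{ni}=|I_{ni}|$. The estimator of Cheng and Lin [1], a member of the Gasser–Müller family [2], is

$$g_n(x)=\sum_{i=1}^nY_i\int_{I_{ni}}k_n(x-z)\,dz,\qquad k_n(z)=a_n^{-1}k(z/a_n).\tag{2}$$

Throughout we assume:

- (i) $g$ is continuous on $[0,1]$, and $k$ is a bounded probability density with compact support;
- (ii) the errors are i.i.d. copies of a nondegenerate variable $e$, with $Ee=0$ and $E|e|^p<\infty$ for some $p>1$;
- (iii) $a_n=n^{-d}$ with $0<d<1-1/p$.

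Put $h_n=\sum_{i\le n}e_i1_{I_{ni}}$. Whenever $\delta_n\to0$,

$$g_n-g=k_n*h_n+r_n,\tag{3}$$

where $r_n$ is uniformly bounded and tends to zero locally uniformly on $(0,1)$.

Under these assumptions Fang [3] proved that $g_n(x)\to g(x)$ a.s. for each $x\in(0,1)$, provided the design is fixed and $\delta_n=O(1/n)$. We ask how much of this survives when the design responds to the data.

Call a design *sequential* if, for some filtration $(\mathcal F_n)$, the point $x_n$ is $\mathcal F_{n-1}$-measurable, while $e_n$ is $\mathcal F_n$-measurable and independent of $\mathcal F_{n-1}$. Call it a *$C$-design* if in addition

$$\limsup n\delta_n\le C\quad\text{a.s.}\tag{4}$$

By a theorem of de Bruijn and Erdős [4], the least possible value of $C$ is $C_0=1/\log2$.

Linke et al. [5] obtain consistency of spacing-weighted estimators for arbitrarily dependent design points, but their errors are centered given the whole design. Sample means stay consistent under adaptive sampling [6]. The estimator (2) is different because later points, which may depend on $e_i$, change the weight of $e_i$. Hölder's inequality is a familiar way to bound such a selection bias; see Jiao, Han and Weissman [7]. Applied at a single $n$, it bounds the integrated bias by $\sigma\sqrt{C-1}+o(1)$, which does not vanish at $C_0$.

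The sharp bound comes from a second-moment strengthening of the de Bruijn–Erdős theorem, inequality (10) below. Recent work on their problem [8, 9] concerns a different question, sums of consecutive gaps. We also use the extremal sequence of [4], a variant of Kakutani's splitting rule [10], and the entropy of a partition, which was applied to maximal spacings by Slud [11].

Since $g_n$ need not converge, consider its logarithmic means

$$b_N=\frac1{\log N}\sum_{n<N}\log(1+1/n)\,(g_n-g).\tag{5}$$

On a given sample path, call $b\in L^1[0,1]$ a *limiting bias* if, along some subsequence, $\int fb_N\to\int fb$ for all continuous $f$. Under (4), $\|h_n\|_p^p\le\delta_n\sum_{i\le n}|e_i|^p=O(1)$ a.s. Hence limiting biases exist, and if $g_n\to g+b$ in measure, then $b$ is the only one.

**Theorem 1.** *Let $C\ge C_0$ and $M=C\log2$.*

*(a) If $Ee^2=\sigma^2<\infty$, then for every $C$-design, a.s. every limiting bias satisfies*
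$$\|b\|_2\le\sigma\sqrt{M-1}.\tag{6}$$

*(b) If $p\le2$, then for every $C$-design, a.s. every limiting bias satisfies*
$$\|b\|_1\le(E|e|^p)^{1/p}(M-1)^{1-1/p}\max(1,C-1)^{2/p-1}.\tag{7}$$

*(c) For every $C>C_0$ and $\sigma>0$ there are a two-point error law of variance $\sigma^2$ and a rule, using only past responses, with the following property. For every continuous $g$, the rule yields a $C$-design, and a.s.*
$$g_n\to g+\sigma\sqrt{M-1}\quad\text{locally uniformly on }(0,1).$$
*Thus (6) is attained. In this example the ratio of the two sides of (7) is at most $3^{2/p-1}$, and it tends to $1$ as $C\downarrow C_0$.*

The extremal law in Theorem 1 changes with $C$. For a fixed law, such as the normal, another constant appears.

**Theorem 2.** *Fix an error law with variance $\sigma^2<\infty$. There are functions $B(C)$ and $m(C)$, defined for $C>C_0$ close to $C_0$, such that*
$$B(C)\sim m(C)\sim(2\log2-1)\,\sigma\sqrt{(C-C_0)/2}\qquad(C\downarrow C_0)$$
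*and the following hold.*

*(a) For every $C$-design, a.s. every limiting bias satisfies $\|b\|_1\le B(C)$.*

*(b) For some $C$-design, $\|g_n-g-m(C)\|_1\to0$ a.s. Its longest cell is never more than four times its shortest.*

**Theorem 3.** *Fix any error law satisfying (ii).*

*(a) For every $C_0$-design, $\|g_n-g\|_1\to0$ a.s.*

*(b) For every $C>C_0$ there are a $C$-design and a constant $m>0$ such that a.s. $g_n\to g+m$ locally uniformly on $(0,1)$.*

*(c) For some $C_0$-design, a.s. $\limsup g_n(x)\ge g(x)+E(e\mid e>0)$ for every $x\in(0,1)$.*

The upper bounds in Theorems 1 and 2 concern limiting biases, and not occasional excursions of $g_n$. The examples in Theorems 2 and 3 use auxiliary randomization and the past errors, which are the past responses when $g=0$.

In the proofs we write
$$\lambda=\log2,\quad\gamma=2\lambda-1,\quad\beta=\frac\gamma{2\lambda},\quad\kappa=\lambda\gamma,\quad\mu=\lambda-\kappa,$$
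$$H(\theta)=-\theta\log\theta-(1-\theta)\log(1-\theta),\qquad\varphi(\theta)=-\frac{(1-\theta)\log(1-\theta)}\theta.$$
Thus $0\le\varphi\le1$, $\varphi(1)=0$, $\varphi(\frac12)=\lambda$, $\varphi'(\frac12)=-2\gamma$, and $H(\theta)/\theta=\varphi(\theta)-\log\theta$. For numbers $z_i$, which may depend on $N$, put
$$\langle z_i\rangle=\frac1{\log N}\sum_{i\le N}\frac{z_i}i.$$

We use two standard facts. If $c_i$ is a uniformly bounded predictable sequence and $E|\psi(e)|<\infty$, then

$$\langle c_i\{\psi(e_i)-E\psi(e)\}\rangle\to0\quad\text{a.s.}\tag{8}$$

Indeed, truncation at $i$, martingale convergence and Kronecker's lemma give this even for arithmetic means.

Also, suppose that the mass of a signed measure is moved by distances uniformly $o(a_n)$. Its convolution with $k_n$ then changes in $L^1$ by $o(1)$ times its total variation, because translation of $k$ is continuous in $L^1$. We call this the *translation estimate*.

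**Proof of Theorem 1:** Define the accumulated weight of observation $i$ by
$$A_i=i\sum_{n=i}^{N-1}\ell_{ni}\log(1+1/n).$$
For continuous $f$, (3) and the boundedness of $\|h_n\|_p$ give
$$\int f(g_n-g)=\int fh_n+o(1)=\sum_{i\le n}f(x_i)e_i\ell_{ni}+o(1).$$
Also $\sum_{i\le n} f(x_i)\ell_{ni}\to\int f$. Averaging over $n$, we obtain

$$\int fb_N=\langle f(x_i)e_iA_i\rangle+o(1),\qquad\langle f(x_i)A_i\rangle\to\int f.\tag{9}$$

The main step is deterministic. *For every sequence of distinct points with $\limsup n\delta_n\le C$, and every continuous $w\ge0$,*

$$\limsup_N\langle w(x_i)A_i^2\rangle\le C\log2\int w.\tag{10}$$

Since $\langle A_i\rangle\to1$, the case $w=1$ contains the bound $C\ge1/\log2$.

To prove (10), fix $D>C$ and $\eta>0$. Choose $n_0$ so that $(n+1)\delta_n\le D$ for $n\ge n_0$, and so that $w$ oscillates by at most $\eta$ on each cell at time $n_0$. For fixed $i$, $A_i$ is bounded in $N$. We may therefore restrict all averages to $i>n_0$.

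First we describe the history of one such observation. Its cell loses pieces of lengths $y_1,\dots,y_{s-1}$ at times $i<t_1<\dots<t_{s-1}\le N$. Put $y_s=\ell_{Ni}$ and $t_s=N$, and define
$$R_j=y_j+\dots+y_s,\qquad\theta_j=y_j/R_j,\qquad\omega_j=y_j/R_1,\qquad u=u_i=iR_1/D.$$
Then $0<u\le1$, $t_jR_j\le D$, and $A_i=i\sum_j y_j\log(t_j/i)$. Summation by parts gives $\sum\omega_j\log(R_1/R_j)=\sum\omega_j\varphi(\theta_j)$. Hence

$$\alpha_i:=A_i/D\ \le\ \bar\alpha_i:=u\Big(\sum_j\omega_j\varphi(\theta_j)-\log u\Big)\le1.\tag{11}$$

The normalized entropy produced by splitting this cell is
$$Q_i=\frac iD\sum_jR_jH(\theta_j)=u\sum_j\omega_j\{\varphi(\theta_j)-\log\theta_j\}.$$

Let $L_n(z)$ be the length of the cell containing $z$ at time $n$. If step $n$ splits a cell of length $R$ in proportion $\theta$, then $\int\log(L_{n-1}/L_n)=RH(\theta)$. The integrand is nonnegative and vanishes outside that cell. Therefore
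$$D\sum_{n_0<i\le N}w(x_i)Q_i/i\le\int(w+\eta)\log(1/L_N).$$
Now $\log(1/L_N)\le\log(N+1)+1/\{(N+1)L_N\}$ and $\int1/L_N=N+1$. It follows that

$$\limsup\langle w(x_i)Q_i\rangle\le D^{-1}\int(w+\eta).\tag{12}$$

For $w=1$ we may take $\eta=0$.

Next we compare $\alpha_i^2$ with $Q_i$. With $y=-\log(1-\theta)$, differentiation gives
$$\varphi''+(\varphi')^2=\theta^{-4}\Big(y^2-\frac{\theta^2}{1-\theta}\Big)\le0,$$
because $\theta/\sqrt{1-\theta}=2\sinh(y/2)$. So $\exp\varphi$ is concave, and its tangent at $\frac12$ yields $\exp\varphi(\theta)+4\gamma\theta\le4\lambda$. By the weighted arithmetic–geometric mean inequality, for $0<t<1$,
$$(1-t)\varphi(\theta)+t\log\theta\le c(t):=\log(4\lambda)-t\log(4\gamma)-H(t).$$
Consequently

$$\bar\alpha_i-tQ_i\le u\{c(t)-\log u\}\le\exp\{c(t)-1\}.\tag{13}$$

We claim that

$$\exp\{c(t)-1\}\le\frac{(\kappa+\mu t)^2}{4\kappa t},\qquad0<t\le\tfrac23.\tag{14}$$

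Let $\Phi(t)$ be the logarithm of the right side minus that of the left. We have
$$c(\beta)=1-\lambda,\quad c'(\beta)=-2\lambda,\quad\kappa+\mu\beta=\gamma,\quad4\kappa\beta=2\gamma^2,$$
so $\Phi(\beta)=\Phi'(\beta)=0$. Moreover
$$t^2\Phi''(t)=1-2\Big(\frac{\mu t}{\kappa+\mu t}\Big)^2-\frac t{1-t}$$
is decreasing, and at $\beta$ it equals $1-2(1-\lambda)^2-\gamma>0$. Thus $\Phi$ is convex and nonnegative up to a point beyond $\beta$, and concave afterwards. At $t=\frac23$ the left side of (14) is less than $0.41$ and the right side exceeds $0.42$. This proves (14).

It follows that

$$\alpha_i^2\le\mu\alpha_i+\kappa Q_i.\tag{15}$$

This is trivial if $\alpha_i\le\mu$. Otherwise take $t=\kappa/(2\alpha_i-\mu)<\kappa/\mu<\frac23$. Then (11), (13) and (14) give $\alpha_i-tQ_i\le\alpha_i^2t/\kappa$, and multiplication by $\kappa/t$ gives (15).

By (9), (12) and (15), the left side of (10) is at most $D(\mu+\kappa)\int(w+\eta)$. Letting $\eta\downarrow0$ and $D\downarrow C$ proves (10).

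Now we prove (a). Take $f$ in a countable dense subset of $C[0,1]$, and put $w=\sigma^2+f^2$. Expanding the square and using (8),
$$\big\langle\{\sigma^2+f(x_i)e_i\}^2/w(x_i)\big\rangle\to\sigma^2\quad\text{a.s.}$$
Along a subsequence defining $b$, (9), (10) and the Cauchy–Schwarz inequality give
$$\sigma^2+\int fb=\lim\big\langle A_i\{\sigma^2+f(x_i)e_i\}\big\rangle\le\sigma\{M(\sigma^2+\|f\|_2^2)\}^{1/2}.$$
Here $b\in L^2$, since $b_N$ is bounded in $L^2$. Letting $f\to b$ in $L^2$ gives $\sigma^2+\|b\|_2^2\le M\sigma^2$, which is (6).

For (b), (8) and (9) give $\int fb=\lim\langle f(x_i)e_i(A_i-1)\rangle$. By (9)–(11),
$$\limsup\langle(A_i-1)^2\rangle\le M-1,\qquad|A_i-1|\le\max(1,D-1).$$
With $q=p/(p-1)\ge2$, it follows that $\limsup\langle|A_i-1|^q\rangle\le(M-1)\max(1,C-1)^{q-2}$. Hölder's inequality and a supremum over $|f|\le1$ yield (7).

For (c) we give a construction for a general error law, since it is needed again in Theorem 3. The *sites* are the de Bruijn–Erdős points $z_j=\log_2(2j+1)\bmod1$, $j\ge1$. Together with $0$, the first $J$ sites are the points $\log_2l\bmod1$ with $J<l\le2J+1$. Their gaps are the numbers $\log_2(1+1/l)$, which lie between $1/(2J+1)$ and $C_0/(J+1)$. Fix points
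$$z_j=z_{j1}>z_{j2}>\dots>\max(0,z_j-2^{-j}),$$
with all the $z_{jr}$ distinct.

Visit the sites in order, and select site $j$ independently with a prescribed probability $c_j$. At an unselected site, observe once at $z_j$. At a selected site, observe at $z_{j1},z_{j2},\dots$ until an error is positive. Put $\pi=P(e>0)$ and $m_+=E(e\mid e>0)$, and let $\zeta_j$ be the last error at site $j$. The $\zeta_j$ are independent, with
$$E\zeta_j=c_jm_+,\qquad P(|\zeta_j|>t)\le P(|e|>t)/\pi.$$
Almost surely site $j$ takes $O(\log j)$ observations, and the first $J$ sites take
$$T_J=J+(\pi^{-1}-1)\sum_{j\le J}c_j+o(J)$$
observations. Let $J(n)$ be the number of sites completed at time $n$. Then $\pi n/2\le J(n)\le n$ eventually, and

$$\limsup n\delta_n\le C_0\limsup T_J/J.\tag{16}$$

In the partition made by the first $J$ sites, let $\tilde h_J$ equal $\zeta_j$ on the cell ending at $z_j$, and zero on the last cell. Put $\bar h_J=E\tilde h_J$. We show that

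$$\sup_{0\le x\le1}|k_n*(h_n-\bar h_{J(n)})(x)|\to0\quad\text{a.s.}\tag{17}$$

From the partition made by $J(n)$ sites, discard every cell containing a design point of a site $j\le2\log_2n$ or of site $J(n)+1$. There are $O(\log n)$ such cells. For large $n$, any other cell ending at a site $z_j$ contains only the design points of that site. They lie within $n^{-2}$ of $z_j$, and the last of them is the leftmost. Thus $h_n=\tilde h_{J(n)}$ outside a set of measure $O(n^{-1}\log n)$. Both functions are $O(n^{1/p})$ a.s., so their convolutions with $k_n$ differ by $O(n^{-v}\log n)$, where $v=1-1/p-d>0$.

For fixed $x$ and $\pi n/2\le J\le n$, the value $k_n*\tilde h_J(x)$ is a weighted sum of the $\zeta_j$. The weights are nonnegative, are $O(n^{d-1})$, and have sum at most one. We use truncation and an exponential bound, as in [3]. Truncating the $\zeta_j$ at $n^{1/p}$ a.s. changes nothing for large $n$, and changes the means by $o(1)$ uniformly. The truncated summands are $O(n^{-v})$, and so is their total variance.

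Bernstein's inequality bounds the probability of any fixed deviation by $2\exp(-cn^v)$, with $c>0$. This remains summable after a union bound over $J$ and over a grid of $x$ with spacing $n^{-3}$. Each weight is Lipschitz in $x$ with constant $O(n^d)$, so the centered sum is Lipschitz with constant $O(n^2)$. This proves (17).

Now put $z=M-1$. Let $e=\sigma\sqrt z$ with probability $1/M$, and $e=-\sigma/\sqrt z$ otherwise. This law has mean zero and variance $\sigma^2$. Take $c_j=1$ for all $j$. By (3), (16) and (17), we have a $C$-design with the limit stated in (c).

To use only the responses, let $\hat g_j$ be the mean of the first responses at the earlier sites within $j^{-1/2}$ of $z_j$, or zero if there are none. Leave site $j$ when a response exceeds $\hat g_j$, or after $j$ trials. The mean has at least a constant times $j^{1/2}$ terms for large $j$, so Hoeffding's inequality gives $\hat g_j-g(z_j)\to0$ a.s.

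Run both rules on the same array of errors, indexed by site and trial. Since the errors are bounded away from zero, the rules agree at all but finitely many sites. This affects neither (16) nor the proof of (17).

Finally, let $K=\max(1,C-1)\le C$. For this law the $p$th power of the ratio of the two sides of (7) is
$$K^{2-p}(1+z^{p-1})/M\le(2K/M)^{2-p}\le3^{2-p},$$
by concavity of $z^{p-1}$. It tends to $1$ as $C\downarrow C_0$. This proves Theorem 1. ∎

**Proof of Theorem 2:** For (a), use the preceding notation with $D=C+(C-C_0)^2$. Put $\varepsilon=\lambda-1/D$, so that $D^2\varepsilon\sim C-C_0$. By (13) with $t=\beta$,
$$\bar\alpha_i-\beta Q_i\le u_i(1-\log2u_i)\le\tfrac12-\tfrac12(u_i-\tfrac12)^2.$$
Average this using (9) and (12). Since $\frac12-(1-\beta)/D=\varepsilon/(2\lambda)\le\varepsilon$, we get

$$\limsup\langle\bar\alpha_i-\alpha_i\rangle\le\varepsilon,\qquad\limsup\langle u_i\rangle\le\tfrac12+\sqrt{2\varepsilon}.\tag{18}$$

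Let step $n$ split a cell of length $v_n$ in proportion $\vartheta_n$, and let $S_n=\int\log(1/L_n)$. Then $S_n-S_{n-1}=v_nH(\vartheta_n)$, $S_N\ge\log(1/\delta_N)$, and eventually $v_n\le D/n$. Hence
$$\sum_{n\le N}v_n\{\lambda-H(\vartheta_n)\}\le(D\lambda-1)\log N+O(1).$$
All these terms are nonnegative. Put $\rho(\theta)=\{\lambda-H(\theta)\}/\theta$. In the history of observation $i$,
$$(D/i)\,u_i\omega_j\rho(\theta_j)=R_j\{\lambda-H(\theta_j)\}.$$
The terms with $j<s$ belong to distinct steps, and those with $j=s$ sum over $i$ to at most $\lambda$. Therefore

$$\limsup\Big\langle u_i\sum_j\omega_j\rho(\theta_j)\Big\rangle\le\varepsilon.\tag{19}$$

For $y\ge0$ define $\Psi(y)=\sup_{0<\theta\le1}\{y|\varphi(\theta)-\lambda|-\rho(\theta)\}$. On $(0,1]$ we have $\rho(\theta)\ge2(\theta-\frac12)^2$ and $|\varphi(\theta)-\lambda|=O(|\theta-\frac12|)$. Near $\frac12$ these functions are asymptotic to $4(\theta-\frac12)^2$ and $2\gamma|\theta-\frac12|$ respectively. Thus $\Psi(y)/y^2$ is bounded and tends to $\gamma^2/4$ as $y\downarrow0$. By dominated convergence,
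$$E\Psi(\tau|e|)\sim\gamma^2\sigma^2\tau^2/4\qquad(\tau\downarrow0).$$

Now write
$$\alpha_i=u_i(\lambda-\log u_i)+u_i\sum_j\omega_j\{\varphi(\theta_j)-\lambda\}-(\bar\alpha_i-\alpha_i).$$
The variable $u_i=i\ell_{ii}/D$ is predictable and eventually equals $\min(u_i,1)$. By (8), the first term contributes nothing to $\lim\langle f(x_i)e_i\alpha_i\rangle$. For the second term use
$$\tau|e_i||\varphi(\theta)-\lambda|\le\rho(\theta)+\Psi(\tau|e_i|).$$
For the third, separate the cases $|e_i|\le T$ and $|e_i|>T$. From (8), (9), (18) and (19), for any fixed $\tau,T>0$,
$$\frac{\|b\|_1}D\le\frac\varepsilon\tau+\Big(\frac12+\sqrt{2\varepsilon}\Big)\frac{E\Psi(\tau|e|)}\tau+T\varepsilon+E|e|1_{\{|e|>T\}}.$$
Take $\tau=\sqrt{8\varepsilon}/(\gamma\sigma)$. The sum of the first two terms is then asymptotic to $\gamma\sigma\sqrt{\varepsilon/2}$. The last term is $o(1/T)$, so $T$ can be chosen to make the last two terms $o(\sqrt\varepsilon)$. This proves (a).

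For (b), let $U$ be uniform on $[-1,1]$ and independent of $e$. For $0<\eta<\frac14$ put
$$\theta=\tfrac12-\max\{-\tfrac18,\min(\eta e,\tfrac18)\}+\eta^2U.$$
This variable has a density and lies in $[\frac14,\frac34]$. Each design point carries a pair $(e,\theta)$, formed from its own error and a fresh copy of $U$. The endpoint $1$ carries an auxiliary independent pair.

At each step, split the longest cell so that the left piece is the fraction $\theta$ carried by its right endpoint. The right piece keeps the old pair, and the left piece receives a fresh one. The assertion about the ratio of lengths follows by induction. We show that a.s.

$$n\delta_n\to C_\eta:=\frac{E(1/\theta)}\nu,\qquad\|g_n-g-m_\eta\|_1\to0,\tag{20}$$

where $\nu=E\{H(\theta)/\theta\}$ and $m_\eta=E\{e\varphi(\theta)\}/\nu$.

For $0<s<1$ let $\mathcal P_s$ be the partition reached when all cells longer than $s$ have been split. Its cells have lengths in $(s/4,s]$. Let $N(s)\le4/s$ be the number of splits, and let $h^s$ be the step function of the errors, including the auxiliary one. Then $E\|h^s\|_2^2\le5\sigma^2$, and $\|h^s\|_2$ is a.s. bounded. The lengths of distinct cells are distinct polynomials in independent copies of $\theta$. So a.s. there are no ties, and the partition at time $n$ is $\mathcal P_{\delta_n}$.

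First consider a cell $J$ with a given pair $(e_J,\theta_J)$, and follow a uniform point of $J$ through the successive splits. Let $|J|\exp(-X_l)$ be the length of its cell after $l$ splits. The process regenerates at each move into a left piece.

A cycle with pair $(e,\theta)$ consists of $G$ right moves and one left move, where $G$ is conditionally geometric with mean $(1-\theta)/\theta$. Each right move adds $y=-\log(1-\theta)$ to $X_l$, and the left move adds $-\log\theta$. The cycle length is nonarithmetic and has mean $\nu$. It has exponential tails, uniformly in the pair.

Put $T=\log(|J|/s)$. The number $N_J(s)$ of splits inside $J$ satisfies
$$\frac s{|J|}EN_J(s)=E\sum_{l\ge0}\exp(X_l-T)1_{\{X_l<T\}}.$$
The value of $h^s$ at the uniform point is determined by the move that reaches level $T$. A left move gives a fresh error, of mean zero. A right move gives the error of the current cycle. Thus a fresh cycle starting at level $T-t$ contributes to these two expectations the amounts
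$$E\sum_{l=0}^G\exp(ly-t)1_{\{ly<t\}}\qquad\text{and}\qquad E\,e1_{\{0<t\le Gy\}}.$$
These functions of $t$ are bounded, continuous a.e. and exponentially decaying, hence directly Riemann integrable. Their integrals are $E(1/\theta)$ and $E\{e\varphi(\theta)\}$. By the key renewal theorem [12, XI.1], their convolutions with the renewal measure tend to these integrals divided by $\nu$.

The initial error $e_J$ occupies length at most $s$, and the laws of the initial cycle length form a tight family. Hence, uniformly in the initial pair, as $|J|/s\to\infty$,

$$sEN_J(s)=(C_\eta+o(1))|J|,\qquad\Big|E\int_Jh^s-m_\eta|J|\Big|\le o(|J|)+s|e_J|.\tag{21}$$

Choose $d<d_1<d_2<1$, and put $w=s^{d_1}$ and $r=s^{d_2}$. Given the history up to $\mathcal P_r$, its cells evolve independently. The conditional variance of $sN(s)$ is therefore at most $(4/r)(4r)^2=64r$.

Let $Z_J$ be $\int_Jh^s$ minus its conditional mean, for $J\in\mathcal P_r$. By conditional independence and the Cauchy–Schwarz inequality,
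$$E\sum_{I\in\mathcal P_w}\Big|\sum_{J\subset I}Z_J\Big|\le\Big(\frac4w\,r\,E\|h^s\|_2^2\Big)^{1/2}=O(\sqrt{r/w}).$$
Both bounds are summable along $s=s_j=\exp(-\sqrt j)$. Also $s\sum_J|e_J|\le(4s/r)\|h^r\|_1\to0$. By (21), along this sequence a.s.

$$sN(s)\to C_\eta,\qquad\sum_{I\in\mathcal P_w}\Big|\int_I(h^s-m_\eta)\Big|\to0.\tag{22}$$

Since $N$ is monotone and $s_{j+1}/s_j\to1$, the first assertion of (20) follows.

If $s_{j+1}<\delta_n\le s_j$, then $h_n$ and $h^{s_j}$ differ on a set of measure at most $s_j\{N(s_{j+1})-N(s_j)+1\}\to0$. Their $L^2$ norms are bounded, so $\|h_n-h^{s_j}\|_1\to0$. The cells $I$ in (22) have length $o(a_n)$. Move the mass of $h^{s_j}-m_\eta$ in each of them to its right endpoint. The translation estimate, (22) and (3) give the second assertion of (20).

Finally, $(\theta-\frac12)/\eta\to-e$ in $L^2$ as $\eta\downarrow0$. Hence $\nu\to2\lambda$, and
$$C_\eta-C_0=\frac{E\rho(\theta)}{\lambda\nu}\sim\frac{2\sigma^2\eta^2}{\lambda^2},\qquad m_\eta\sim\frac{\gamma\sigma^2\eta}\lambda.$$
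As $C_\eta$ is continuous in $\eta$, it takes every value slightly above $C_0$. Eliminating $\eta$ proves (b). ∎

**Proof of Theorem 3:** For (a), we show that the weights of a $C_0$-design are asymptotically nonrandom. For $i\le n$ put $\bar\ell_{ni}=C_0/(2^li)$, where $l$ is the integer with $n<2^li\le2n$. We claim that a.s.

$$\sum_{i\le n}|\ell_{ni}-\bar\ell_{ni}|\to0.\tag{23}$$

We start from the counting argument of [4]. Let $\ell_{(1)}\ge\dots\ge\ell_{(n+1)}$ be the cell lengths at time $n$. One of the $r$ longest cells survives the next $r-1$ steps, so uniformly in $r$,
$$\ell_{(r)}\le\delta_{n+r-1}\le(1+o(1))\frac{C_0}{n+r}.$$
Since $\sum_{r\le n+1}C_0/(n+r)\to1=\sum_r\ell_{(r)}$, we have $\sum_r|\ell_{(r)}-C_0/(n+r)|\to0$. By the uniform continuity of $y\log y$ on bounded intervals, $S_n-\log n$ has a finite limit. Thus, for fixed $K>1$,
$$\sum_{n/K<j\le n}\frac{1-jv_jH(\vartheta_j)}j\to0.$$

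Fix $0<\eta<\lambda/4$. Call step $j$ regular if $v_j$ is within a factor $\exp\eta$ of $C_0/j$, and both pieces are within that factor of $C_0/(2j)$. Since $jv_j\le C_0+o(1)$ and $H$ attains its maximum $\lambda$ only at $\frac12$, all but $o(n)$ steps in $(n/K,n]$ are regular. A step affects the cells of at most two observations. So all but $o(n)$ indices $i\in(n/K,n]$ take part only in regular steps up to time $n$.

For such an $i$, let these steps be $i=t_0<\dots<t_r\le n$. Then $|\log(t_{j+1}/2t_j)|\le2\eta$, and hence $r\le2\log_2K$. Put $\eta'=(4\log_2K+2)\eta$. The length $\ell_{ni}$ is within a factor $\exp\eta'$ of $C_0/(2^{r+1}i)$. Since $t_r\le n$ and $\ell_{ni}\le\delta_n$, for large $n$ we also have
$$n\exp(-\eta')\le2^{r+1}i\le2n\exp\eta'.$$
Hence $l=r+1$ unless $\log(n/i)$ is within $\eta'$ of a multiple of $\lambda$. This excludes $O(\eta'n)+o(n)$ further indices. All weights are $O(1/n)$, so the upper limit of the sum in (23) is $O(1/K+\eta')$. Letting $\eta\downarrow0$ and then $K\to\infty$ proves (23).

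Write $e_i=e_i'+e_i''$, where $e_i'$ is a fixed bounded centered function of $e_i$ and $E|e_i''|$ is as small as we please. By (23) and the translation estimate,
$$\|k_n*h_n\|_1\le\|Z_n\|_1+C_0E|e_1''|+o(1),\qquad Z_n=\sum_{i\le n}\bar\ell_{ni}e_i'k_n(\cdot-x_i).$$
For each $n$, the summands of $Z_n$ are martingale differences in $L^2(\mathbb R)$, with norms $O(n^{-1}a_n^{-1/2})$.

For martingale differences $d_i$ in a Hilbert space with $\|d_i\|\le b_i$, Pinelis [13] proved
$$P\Big(\Big\|\sum d_i\Big\|\ge t\Big)\le2\exp\Big\{-t^2\Big/\Big(2\sum b_i^2\Big)\Big\}.$$
Here $\sum b_i^2=O(n^{d-1})$, so $\|Z_n\|_2\to0$ a.s. The supports are uniformly bounded, so $\|Z_n\|_1\to0$ as well. With (3), this proves (a).

For (b), use the construction leading to (17), with $c_j=c>0$ so small that $C_0\{1+c(\pi^{-1}-1)\}\le C$. By (16) and (17), the assertion holds with $m=cm_+$.

For (c), choose intervals $V_r\subset(0,1)$ with $|V_r|\to0$, such that every $x\in(0,1)$ lies in the middle third of infinitely many of them. Choose increasing integers $J_r$, starting from $J_0=0$, with
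$$J_{r-1}=o(J_r^{1-d}),\qquad J_r^{-d}=o(|V_r|).$$
For $J_{r-1}<j\le J_r$ let $c_j=1$ if $z_j\in V_r$, and $c_j=0$ otherwise. For $J_{r-1}<J\le J_r$, the lower bound on the gaps between sites gives
$$\sum_{j\le J}c_j\le J_{r-2}+(2J+1)(|V_{r-1}|+|V_r|)+2=o(J).$$
By (16), this is a $C_0$-design.

Take $n=T_{J_r}\sim J_r$, and let $x$ lie in the middle third of $V_r$. For large $r$, every cell between sites that meets the support of $k_n(x-\cdot)$ ends at a site in $V_r$. The cells ending at sites $j\le J_{r-1}$ have total weight $O(J_{r-1}J_r^{d-1})=o(1)$, and all the others have $c_j=1$. Thus $k_n*\bar h_{J_r}(x)=m_++o(1)$. By (3) and (17), assertion (c) follows. ∎
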